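# A Short Analysis of the PUFFINN Query Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PUFFINN query algorithm of Aumüller, Christiani, Pagh, and Vesterli reports each of the $k$ nearest neighbors with probability at least $1-\delta$. On an event of probability at least $1-\delta$, its expected time is $O(OPT(L,K,k,\delta/k)+L(K+k))$, where $OPT$ is the cost of an optimally tuned search in the same LSH forest. We give a short, self-contained proof of both statements. Both follow from a single deterministic deadline. Up to that deadline the $k$th neighbor is retrieved $O(\ln(k/\delta))$ times in expectation, and every farther point is charged to it.

## 1 Introduction

### 1.1 Our results

An index based on locality-sensitive hashing (LSH) needs a hash length and a number of repetitions, and the best values depend on the query. Aumüller et al. [2] showed that a bottom-up search of an LSH forest can do without this tuning. Their main theoretical result consists of a recall guarantee and a running time bound [2, Lemmas 3 and 4]. Their analysis is brief, but it has three drawbacks:

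- The two guarantees are argued separately, one through an invariant of a priority queue and the other through a comparison of two fixed-depth searches.
- The cost estimate counts the tries searched at the final depth. The other tries, searched in earlier rounds, still need an estimate.
- The costs of the trie and queue operations are stated without full proofs.

This note makes the following contributions:

1. We derive both guarantees from one *deadline* and one bound on the probability of missing a neighbor (Section 3.2).
2. We bound the cost of all rounds together by counting how often the $k$th neighbor is retrieved (Section 3.3).
3. We verify that the bookkeeping fits the time bound, so that no statement of [2] is assumed (Section 4).

The algorithm and the strength of the result are unchanged. The original argument is already elementary, and the simplification lies in its structure: we use the same basic facts, with no queue invariant and no intermediate fixed-depth search.

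### 1.2 Related work

**Adaptive search.** LSH is due to Indyk and Motwani [11], and the LSH forest to Charikar [8] and Bawa et al. [3]. Dong et al. [10] proposed stopping according to the collision probability of the best candidates found so far.

**Earlier analyses.** The closest proof is that of [2, Appendix B.1]. The step called $(i',j')$ there is an instance of our deadline. The union bound, the conditioning, and the separate treatment of the $k$ nearest points also come from that proof. The fact that greater depth favors a neighbor over every farther point is used in [2] and earlier by Christiani, Pagh, and Thorup [9]. The latter analyze a different algorithm for $k=1$, and they bound the cost of its earlier rounds by a separate estimate.

**Other problems.** The same search strategy has been applied to closest pairs [1] and time series motifs [6, 7]. Ceccarello, Monaco, and Silvestri [7, Lemma 5.2] compute a failure probability by viewing the search as $j$ tries at one depth and $L-j$ tries at the next. We use this view to compute the cost. We have not made a detailed comparison with the cost analyses for these other problems.

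## 2 Preliminaries

### 2.1 Problem Definition

Fix a set $S$ of $n\ge k$ points in a space $(X,\mathrm{dist})$, a query $q\in X$, and $0<\delta<1$. List $S$ as $x_1,\dots,x_n$ by increasing distance from $q$. Ties are broken by one fixed rule throughout. We call $x_1,\dots,x_k$ the *neighbors* and all other points *far*.

**Definition 1.** An algorithm solves the $(k,\delta)$-NN problem if, for every fixed query, it returns $k$ distinct points and each neighbor is among them with probability at least $1-\delta$.

In [2] the guarantee is worded in terms of the returned points. That form follows from Definition 1. The output contains at least $(1-\delta)k$ neighbors in expectation, so when it is listed in random order, each entry is a neighbor with probability at least $1-\delta$.

### 2.2 Locality-Sensitive Hashing

**Definition 2.** For a distribution $\mathcal H$ over functions on $X$, write $p_x=\Pr_{h\sim\mathcal H}[h(x)=h(q)]$. We call $\mathcal H$ *locality-sensitive* if, for every query $q$, $\mathrm{dist}(q,x)\le \mathrm{dist}(q,y)$ implies $p_x\ge p_y$.

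Put $p=p_{x_k}$. Then $p_x\ge p$ for neighbors and $p_x\le p$ for far points. We use the convention $0^0=1$. Evaluating a hash function, a distance, or a collision probability takes constant time, as does arithmetic, including powers, logarithms, and rounding.

## 3 Data Structure

### 3.1 Description

**LSH tries.** Let $K,L\ge1$, and draw $h_{i,j}\sim\mathcal H$ independently for $1\le i\le K$ and $1\le j\le L$. The bucket of $q$ at depth $i$ of trie $j$ is
$$S_{i,j}=\{x\in S: h_{s,j}(x)=h_{s,j}(q)\text{ for } s=1,\dots,i\}.$$
The buckets of a trie are nested, $S_{0,j}=S$, and $\Pr[x\in S_{i,j}]=p_x^i$ for $0\le i\le K$. Set $S_{K+1,j}=\emptyset$.

**Query algorithm.** The search moves from depth $K$ towards the roots.

> **Algorithm 1:** adaptive-kNN$(q,k,\delta)$
>
> Start with $C=\emptyset$. For $i=K,\dots,0$, and within each $i$ for $j=1,\dots,L$, perform *step* $(i,j)$:
>
> 1. *Retrieve* each point of $S_{i,j}\setminus S_{i+1,j}$, that is, compute its distance from $q$ and add it to the set $C$.
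> 2. If $i=0$, or if at least $k$ points $x\in C$ satisfy $j\,p_x^i\ge\ln(1/\delta)$, return the $k$ closest points of $C$.

In [2] the inequality is tested on the $k$th closest point of $C$. By Definition 2, the two tests are equivalent. A run with $r$ retrievals computes $r$ distances and at most $LK$ hash values. Section 4 shows that it takes time $O(LK+r)$ including all bookkeeping.

### 3.2 Correctness

For the analysis, let the retrievals continue after the algorithm has returned. For $\lambda>0$, the *deadline* $D(\lambda)$ is the first step $(i,j)$ at which
$$i=0\qquad\text{or}\qquad j\,p^i\ge\lambda .$$
This step does not depend on the hash functions. Every neighbor $x$ satisfies
$$\Pr[x\text{ has not been retrieved by the end of step }D(\lambda)]\le e^{-\lambda}.\tag{1}$$
Indeed, if $i=0$ then all of $S$ has been retrieved. Otherwise $x$ has to miss $j$ independent buckets of depth $i$, which has probability $(1-p_x^i)^j\le e^{-jp^i}\le e^{-\lambda}$.

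**Theorem 3.** *Algorithm 1 solves the $(k,\delta)$-NN problem.*

*Proof.* Any $k$ points of $S$ include one with $p_x\le p$, so the algorithm cannot return before step $D(\ln(1/\delta))$. By (1), each neighbor is retrieved with probability at least $1-\delta$. A retrieved neighbor is always among the $k$ closest points of $C$. ∎

### 3.3 Running Time

The benchmark is a search that knows all collision probabilities. It picks a depth $a$ and inspects $\ln(1/\delta)/p^a$ tries at that depth, provided the forest has that many:
$$OPT(L,K,k,\delta)=\min\left\{\frac{\ln(1/\delta)}{p^a}\Big(a+\sum_{x\in S}p_x^a\Big)\ :\ 0\le a\le K,\ \ Lp^a\ge\ln(1/\delta)\right\}.$$
The minimum of the empty set is $\infty$. (The constraint on $L$ is misprinted in [2]; see Appendix A.)

**Theorem 4.** *For $0<\delta\le1/2$ there is an event $G$ with $\Pr[G]\ge1-\delta$ such that the expected running time of Algorithm 1, conditioned on $G$, is*
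$$O\big(OPT(L,K,k,\delta/k)+L(K+k)\big).$$

*Proof.* Put $\lambda=\ln(k/\delta)\ge\ln2$ and $(i,j)=D(\lambda)$. Let $G$ be the event that all neighbors are retrieved by this deadline. By (1), $\Pr[G]\ge1-ke^{-\lambda}=1-\delta$. On $G$ the algorithm returns by the deadline, since there either $i=0$ or all $k$ neighbors pass the test.

At the deadline, $j$ tries have delivered their buckets of depth $i$, and the rest their buckets of depth $i+1$. The expected number of retrievals of a point $x$ so far is therefore $\mu(p_x)$, where
$$\mu(u)=j\,u^i+(L-j)\,u^{i+1},$$
with the second term omitted if $i=K$. No earlier step meets the deadline condition, so $(j-1)p^i<\lambda$, and $Lp^{i+1}<\lambda$ if $i<K$. Hence, for the $k$th neighbor,
$$\mu(p)\le 2\lambda+1\le4\lambda .$$

We charge the far points to this neighbor. Let depth $a$ attain $OPT=OPT(L,K,k,\delta/k)$, which we may assume finite. Step $(a,L)$ meets the deadline condition, so $i\ge a$. Thus all exponents in $\mu$ are at least $a$, and $p_x\le p$ implies
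$$\mu(p_x)\le \frac{p_x^a}{p^a}\,\mu(p)\le\frac{4\lambda}{p^a}\,p_x^a .$$
The sum of these bounds over the far points is at most $4\,OPT$. Each neighbor is retrieved at most $L$ times, so the number $R$ of retrievals up to the deadline satisfies
$$\mathrm E[R\mid G]\le \frac{\mathrm E[R]}{\Pr[G]}\le 2\,(4\,OPT+Lk).$$
On $G$ the running time is $O(LK+R)$, and the claim follows. ∎

## 4 Implementation Overview

We now verify that a run with $r$ retrievals takes time $O(LK+r)$. This takes the place of Fact 1 and the remarks on the priority queue in [2]. We use two standard tools: hash tables with expected constant time per operation, whose randomness is independent of the LSH functions, and selection of the $k$ smallest of $m$ keys in time $O(m)$ [4].

**Retrieving points.** Store the points of each trie in an array in leaf order. Each node holds its range in the array and a hash table of its children. One descent along the hash values of $q$ finds all $K+1$ buckets as nested ranges in time $O(K)$. If a child is missing, the deeper buckets are empty. Each step then scans at most two subranges.

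To save space, the tries of [2] also stop splitting at certain nodes that hold at most $K$ points. If the descent ends at such a node, use its range at all greater depths. This replaces the buckets by nested supersets with at most $K$ extra points each. Inequality (1) remains valid, the arguments about the test are unchanged, and $R$ grows by at most $LK$. Both theorems therefore hold for these tries too.

**Evaluating the test.** Keep $C$ in a hash table to discard duplicates. Call $x\in C$ *live* at depth $i$ if $Lp_x^i\ge\ln(1/\delta)$. A live point stays live as $i$ decreases, and the depth at which it becomes live can be computed in constant time. One counter per depth thus maintains the number of live points in constant time per retrieval and per step. While $i>0$ and fewer than $k$ points are live, the test fails.

Once $k$ points are live, say at depth $i$, the algorithm will return by step $(i,L)$. At that moment, make one pass over $C$ and count each point under the first $j\le L$, if any, with $jp_x^i\ge\ln(1/\delta)$. Treat later arrivals in the same way. The sum of these counters up to the current $j$ decides the test exactly, again in constant time per retrieval and per step. One selection in $C$ produces the output.

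## A The Constraint in the Definition of OPT

The displayed definition in [2] has the constraint $\ln(1/\delta)/p^a\ge L$. The search it describes can use at most $L$ tries, so the intended constraint is the reverse one, as in [9] and in Section 3.3.

With the printed direction the time bound would be false. Take $k=K=L=1$ and $\delta=1/2$, and use MinHash [5], for which $p_x=|x\cap q|/|x\cup q|$. Let $q=\{1\}$ and $x_1=\{1,2,3,4\}$, and let the other $n-1$ sets be disjoint from $q$. The printed constraint admits $a=1$, which has cost $5\ln 2$. But $p=1/4<\ln2$, so the test always fails at depth $1$, and the algorithm retrieves all $n$ points.
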